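# Sampling without the Union Bound: Local Embeddings and Ensembles of Size Logarithmic in the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Local embedding methods compress label vectors by preserving the similarities of neighbouring points only. The standard guarantees for projections, hash codes and ensembles gain nothing from this restriction. They rest on a union bound, and the Lovász local lemma cannot replace it because the errors are dependent.

This paper shows that independence is unnecessary. Take any joint distribution and any family of $[0,1]$-valued tests, where each test reads at most $r$ variables and each variable is read by at most $\Delta$ tests. Then there are $O(r\varepsilon^{-2}\log\Delta)$ assignments on which every test has the correct mean up to $\varepsilon$. The bound does not depend on the number of variables, the number of tests or the alphabets. It is optimal for every fixed $r\ge2$, and the assignments can be found in nearly linear time.

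On any neighbour graph of maximum degree $\Delta$, it follows that $O(\varepsilon^{-2}\log\Delta)$ bits preserve every Jaccard similarity, and that the same number of clusterings can replace any ensemble. The method also preserves Euclidean inner products and distances additively in this dimension, which answers a question of Jain and Tu.

## 1 Introduction

The goal of this paper is to determine how much is saved when a representation has to be accurate only on neighbouring points.

The question comes from extreme multi-label learning, where each of $n$ training points has a label vector $y_v\in\{0,1\}^L$ and $L$ can exceed a million. Bhatia et al. [1] observed that rare labels keep the label matrix far from low rank. Their classifier X1, later named SLEEC, therefore matches label inner products only on a nearest neighbour graph $\Omega$. It also averages over several random clusterings. In their large experiments, 50 dimensions and 15 clusterings were enough. Their analysis compares the learned embedding with the best one of the same rank, but does not show that a good one exists.

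The usual existence proofs draw independent copies of a random object, such as a projection [2], a hash function [3, 4] or a pure strategy [5]. Keeping $m$ statistics accurate to within $\varepsilon$ then takes $O(\varepsilon^{-2}\log m)$ copies. Passing from all pairs to neighbouring pairs changes this only by a constant factor. For independent variables, locality does help [6, 7]. Here the variables are dependent: a single frequent label ties together the hash values of points throughout the graph. For general distributions, the exact construction of Koller and Megiddo [8] has size linear in $m$.

Earlier work on local metric embeddings gives both positive and negative results. Abraham, Bartal and Neiman [9] preserve $k$-nearest-neighbour distances in dimension $O(\log^2k)$ with distortion $O(\log k)$. Bartal, Recht and Schulman [10] obtain distortion $1+\varepsilon$ on a core of each Euclidean neighbourhood, or on all of it under a growth condition. Schechtman and Shraibman [11] show that near-isometric local embeddings can need dimension $\Omega(\log n)$. Jain and Tu [12] prove this even when only the edges of a graph of degree three must be preserved. Their example has unbounded aspect ratio, and they ask whether that is necessary.

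This paper removes the dependence on $n$ from the sampling step itself. Selecting samples cannot achieve this, as Theorem 5 shows. We *splice* them instead. Each variable chooses its own subsample, and the choices are coordinated so that variables read by a common test nearly always agree.

The proof borrows several ideas. Repeated halving comes from discrepancy theory [13], as do random walks confined to a subspace [14] and steps orthogonal to the gradient of an exponential potential [15]. Changing a metric at second order through normal perturbations goes back to Nash [16]. The construction here runs many walks on the same noise and joins them through auxiliary nodes, so that each walk gives up only a constant number of directions, whatever the degree.

The contributions are as follows. First, we prove a sampling theorem for arbitrarily dependent variables whose size is logarithmic in the degree, with a nearly linear time algorithm. Second, we obtain embeddings, binary codes and ensembles whose size is independent of $n$ and $L$. Third, we prove that the sampling theorem is optimal in both the accuracy and the degree.

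## 2 Method

Let $X=(X_i)_{i\in I}$ be a random element of a finite product $\prod_i\Sigma_i$ of finite sets, with any joint distribution. Let $f_j:\prod_i\Sigma_i\to[0,1]$, $j\in J$, be a family of $m\ge2$ *tests*.

The *influence* $c_{ji}$ is the largest change in $f_j$ caused by altering coordinate $i$ alone. Test $j$ *reads* variable $i$ if $c_{ji}>0$, and $\Delta_i$ is the number of tests that read $i$. Put
$$W_j=\sum_{i:\,c_{ji}>0}c_{ji}\,(1+\log\Delta_i).$$
Throughout, $C$ and $c$ denote positive universal constants, and degree bounds $\Delta$ are at least 2.

**Theorem 1.** *For every $d\ge1$ there are $z^1,\dots,z^d\in\prod_i\Sigma_i$ such that, for every $j\in J$,*
$$\Big|\frac1d\sum_{k=1}^d f_j(z^k)-\mathbb E f_j(X)\Big|\le C\sqrt{\frac{W_j}{d}}.$$

The proof is in Appendix A. If every test reads at most $r$ variables and every $\Delta_i\le\Delta$, then $d=O(r\varepsilon^{-2}\log\Delta)$ gives error $\varepsilon$. The same bound holds for tests that read arbitrarily many variables, provided that $\sum_ic_{ji}\le r$. With a single variable, the theorem reduces to the classical $O(\varepsilon^{-2}\log m)$.

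> **Algorithm 1: Spliced sample**
> 1. Draw $\Theta(d\log m)$ independent copies of $X$, their number being $d$ times a power of two.
> 2. While there are $2N>d$ points:
>    - Pair them as $(z^{k,+},z^{k,-})$, $k\le N$, and set $a_{jk}=f_j(z^{k,+})-f_j(z^{k,-})$.
>    - Obtain signs $\chi(i)\in\{\pm1\}^N$ from Sub-routine 2.
>    - Replace pair $k$ by the point whose $i$-th coordinate is $z_i^{k,\chi_k(i)}$.

> **Sub-routine 2: Synchronized signs**
> 1. Create a node $p$ for each variable, each test, and each pair $(j,i)$ with $c_{ji}>0$. Set $x(p)=0\in\mathbb R^N$.
> 2. Repeat $T$ times:
>    - Draw one uniform $\xi\in\{\pm1\}^N$, shared by all nodes.
>    - Set $x(p)\leftarrow x(p)+P_p\xi/\sqrt T$, where $P_p$ projects away from the at most three gradients specified in Appendix A.
> 3. Output $\chi(p)=\operatorname{sign}x(p)$.

The projections cancel the first-order change of every quantity that we need to control. The remaining fluctuations vanish as $T$ grows. The factor $\log m$ is therefore paid in the number of steps, and not in the size of the sample.

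### 2.1 Learning Embeddings

**Real embeddings**: The same walk applies directly to Euclidean data. See Appendix B for the proof.

**Theorem 2.** *Let $y_1,\dots,y_n$ lie in the unit ball of $\mathbb R^L$, and let $\Omega$ be a graph on $[n]$ without isolated vertices. For $d\ge1$, put $\varepsilon_v=C\sqrt{(1+\log\deg v)/d}$. There are $z_1,\dots,z_n\in\mathbb R^d$ such that, for all vertices $v$ and edges $uv$,*
$$\big|\|z_v\|-\|y_v\|\big|\le\varepsilon_v,\qquad\big|\|z_u-z_v\|-\|y_u-y_v\|\big|\le\varepsilon_u+\varepsilon_v .$$

From now on, let $\Omega$ have maximum degree $\Delta$ and let $0<\varepsilon\le1/4$. By polarization, $O(\varepsilon^{-2}\log\Delta)$ dimensions preserve every neighbouring inner product to within $\varepsilon$. For $\varepsilon\ge\Delta^{-0.49}$ this order is needed already on a clique [17].

Suppose that each point has at most $s$ labels. After scaling, *every* entry of the residual $P_\Omega(Y^TY)-P_\Omega(Z^TZ)$ minimized in [1] can be made at most $\varepsilon s$. Here $P_\Omega$ keeps the entries indexed by $\Omega$. In dimension $O(s^2\log\Delta)$, rounding recovers all neighbouring label overlaps exactly.

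Theorem 2 also answers Question 3.8 of Jain and Tu [12]. If all distances lie in $[1,\Lambda]$, move one point to the origin, divide by $\Lambda$, and use accuracy $c\varepsilon/\Lambda$. This gives distortion $1+\varepsilon$ on the edges in dimension $O(\Lambda^2\varepsilon^{-2}\log\Delta)$.

**Binary embeddings**: Theorem 1 needs no Euclidean structure.

**Corollary 3.** *Suppose that $\operatorname{sim}(u,v)=\Pr[h(u)=h(v)]$ for some random hash function $h$. Then there are codes $z_v\in\{\pm1\}^d$, with $d=O(\varepsilon^{-2}\log\Delta)$, such that $|\langle z_u,z_v\rangle/d-\operatorname{sim}(u,v)|\le\varepsilon$ on every edge.*

*Proof.* Give each hash value an independent uniform sign, and let $X_v$ be the sign of $h(v)$. Then $\mathbb EX_uX_v=\operatorname{sim}(u,v)$. Apply Theorem 1 to the edge tests $(1+X_uX_v)/2$. ∎

This covers the Jaccard similarity of label sets [3] and angular similarity [4].

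### 2.2 Scaling to Large Data Sets

**Ensembles**: The number of clusterings need not grow with the data either.

**Corollary 4.** *Given any distribution over clusterings of $[n]$, there are $O(\varepsilon^{-2}\log\Delta)$ clusterings that keep the endpoints of each edge together with the original frequency, up to $\varepsilon$. Every new cluster is a subset of a cluster that occurs in the distribution.*

*Proof.* Let $X_v$ be the cluster containing $v$, with $\Sigma_v$ its set of possible values. Apply Theorem 1 to the edge tests $\mathbf 1[X_u=X_v]$. Each assignment $z$ defines the clusters $\{v:z_v=Q\}\subseteq Q$. ∎

In particular, upper bounds on the size and diameter of the clusters are inherited.

**Running time**: Given the influences, Algorithm 1 succeeds with probability at least $0.9$ using $O(d\log m)$ draws of $X$ and
$$\Big(|I|+\sum_i\Delta_i\Big)\cdot\operatorname{poly}(d,\log m)$$
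operations. We count real arithmetic, test evaluations, elementary functions and one-dimensional Gaussian integrals at unit cost.

## 3 Comparisons

**Baselines**: The table lists the sample sizes for error $\varepsilon$ on $m$ tests that read at most $r$ variables each.

| Method | Variables | Size |
|---|---|---|
| Exact weighted sample [8] | arbitrary | $m+1$ |
| Sampling and a union bound [5] | arbitrary | $O(\varepsilon^{-2}\log m)$ |
| Sampling and the local lemma [6] | independent | $O(\varepsilon^{-2}\log(r\Delta))$ |
| Theorem 1 | arbitrary | $O(r\varepsilon^{-2}\log\Delta)$ |

**Optimality**: Even for pairwise tests, Theorem 1 cannot be improved and splicing cannot be avoided. The proof is in Appendix C.

**Theorem 5.** *For every $\Delta\ge4$ and $d\ge1$ there is a system in which each test reads at most two variables, each variable is read by at most $\Delta$ tests, and the following hold.*

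1. *Any $d$ assignments have error at least $c\min\{1,\sqrt{\log\Delta/d}\}$ on some test.*
2. *Any $d$ assignments from the support of $X$ have error at least $1/2$ on some test.*

**Scope**: We do not claim that the dependence on $r$ is optimal. In a nearest neighbour graph the degree includes incoming edges, although a hub weakens the bounds only on its own edges. Like the objective in [1], our embeddings do not keep non-neighbours apart. The results concern the training points, and not the regression from features to embeddings.

## Appendix A: Approximation Error Analysis

We first fix notation for walks. A *rule* assigns to each $(t,x)\in[0,1]\times\mathbb R^q$ a finitely supported random vector $w\in\mathbb R^q$. Its *$T$-step walk* starts at $x_0=0$ and sets $x_{l+1}=x_l+w/\sqrt T$, with $w$ drawn afresh from the rule at $(l/T,x_l)$. For a smooth function $\Phi(t,x)$, write
$$D\Phi=\langle\nabla_x\Phi,w\rangle,\qquad D^2\Phi=w^T(\nabla_x^2\Phi)w,\qquad\mathcal L\Phi=\partial_t\Phi+\tfrac12\mathbb E D^2\Phi .$$

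The proof of Theorem 1 has four steps.

1. **Step 1** (Orthogonal walk): functions with $D\Phi=0$ can all be controlled at once.
2. **Step 2** (Soft maximum): one such function controls $\Delta$ squared distances, at a cost of $\log\Delta$.
3. **Step 3** (Synchronized signs): each test has balanced signs that nearly agree with the signs of its variables.
4. **Step 4** (Halving): these signs halve a sample, and the errors form a geometric series.

**Lemma 6 (Orthogonal walk).** *Suppose that each of $M$ smooth functions $\Phi$ satisfies the following at every $(t,x)$.*

1. *$D\Phi=0$ for every value of $w$.*
2. *$\mathcal L\Phi\le b_\Phi(t)$, where $b_\Phi$ is non-decreasing.*
3. *For every value of $w$, the second and third derivatives of $\varphi(\sigma)=\Phi(t+\sigma^2,x+\sigma w)$ are bounded in absolute value by $B\ge1$ on $[0,\sqrt{1-t}]$.*

*If $0<\eta\le1/3$ and $T\ge8B^2\log(M/\eta)$, then with probability at least $1-\eta$ all the functions satisfy*
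$$\Phi(1,x_T)\le\Phi(0,0)+\int_0^1b_\Phi+1. \tag{1}$$

*Proof.* We have $\varphi'(0)=D\Phi=0$ and $\mathbb E\varphi''(0)=2\mathcal L\Phi$. One step therefore changes $\Phi$ by $\varphi''(0)/(2T)$, up to a remainder of at most $B/(6T^{3/2})$. The remainders total at most $1/2$.

The conditional means of the main terms total at most $T^{-1}\sum_{l<T}b_\Phi(l/T)\le\int_0^1b_\Phi$. After centring, the main terms are martingale differences bounded by $B/T$. By Azuma's inequality, their sum exceeds $1/2$ with probability at most $e^{-T/(8B^2)}\le\eta/M$. ∎

**Lemma 7 (Soft maximum).** *Let $(F_e)$ be a nonempty family of at most $\Delta$ smooth nonnegative functions that vanish at $(0,0)$. Suppose that*
$$\mathcal LF_e\le K(t),\qquad\mathbb E(DF_e)^2\le K(t)F_e,$$
*where $K\ge0$ is non-decreasing. Put $\beta=\sqrt{1+\log\Delta}$ and*
$$H=\frac1\beta\log\sum_e\exp\big(\beta\sqrt{1+F_e}\big).$$
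*Then $\mathcal LH\le\beta K$. If $H$ satisfies (1) with $b_H=\beta K$, then every $e$ satisfies*
$$F_e(1,x_T)\le\Big(3+\int_0^1K\Big)^2(1+\log\Delta).$$

*Proof.* Let $S_e=\sqrt{1+F_e}$. Concavity of the square root gives $\mathcal LS_e\le\mathcal LF_e/(2S_e)\le K/2$. Also $\mathbb E(DS_e)^2=\mathbb E(DF_e)^2/(4S_e^2)\le K/4$.

Take probability weights $\pi_e\propto\exp(\beta S_e)$. Then
$$\partial_tH=\sum_e\pi_e\partial_tS_e,\qquad D^2H\le\sum_e\pi_e\big(D^2S_e+\beta(DS_e)^2\big).$$
Hence $\mathcal LH\le K/2+\beta K/8\le\beta K$. The last claim follows from $H(0,0)\le2\beta$, $\beta\ge1$ and $F_e\le H^2$. ∎

For the next lemma, assume that every $W_j\ge1$. Step 4 reduces the theorem to this case.

**Lemma 8 (Synchronized signs).** *Given vectors $a_j\in[-1,1]^N$, there are sign vectors $\chi(i),\chi(j)\in\{\pm1\}^N$ and sets $E_j\subseteq[N]$ such that, for every test $j$,*
$$|\langle a_j,\chi(j)\rangle|+|E_j|+\sum_ic_{ji}\,\#\{k\notin E_j:\chi_k(i)\ne\chi_k(j)\}\le C\sqrt{NW_j}.$$

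*Proof.* A test with $W_j>N$ is satisfied by $E_j=[N]$ and any signs, so discard such tests. The *nodes* are the variables, the remaining tests, and one *relay* $e=(j,i)$ whenever a remaining test $j$ reads $i$. Each node $p$ has a state $x(p)\in\mathbb R^N$.

**The potentials.** Let $\delta_j=\sqrt{W_j/N}\in[N^{-1/2},1]$, and define
$$h_j(\alpha)=\tanh(\alpha/\delta_j),\qquad\rho_j=1-h_j^2,\qquad g_j(\alpha,\alpha')=(h_j(\alpha)-h_j(\alpha'))^2 .$$
For a function $g$ of two real variables, put
$$\hat g(t,\alpha,\alpha')=\mathbb E_\gamma\, g\big(\alpha+\gamma\sqrt{1-t},\ \alpha'+\gamma\sqrt{1-t}\big),$$
with the *same* standard Gaussian $\gamma$ in both arguments. Functions of one variable are a special case. Our functions have bounded derivatives of all orders. So $\hat g$ is smooth up to $t=1$, where it equals $g$, and
$$\partial_t\hat g=-\tfrac12(\partial_\alpha+\partial_{\alpha'})^2\hat g. \tag{2}$$

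For each test $j$, define
$$A_j=\sum_ka_{jk}\hat h_j(t,x_k(j)),\qquad R_j=\sum_k\hat\rho_j(t,x_k(j)).$$
For each relay $e=(j,i)$ and each $p\in\{i,j\}$, define
$$F_{e,p}=\delta_j\sum_k\hat g_j(t,x_k(p),x_k(e)).$$
Let $G_j=\sum_ic_{ji}F_{(j,i),j}$. For each variable $i$ that has a relay, let $H_i$ be the soft maximum of Lemma 7 for the functions $F_{(j,i),i}$, with $\Delta=\Delta_i$.

The potentials are $\pm A_j$, $R_j$, $G_j$ and $H_i$. They depend on the states as follows:

- $x(j)$ occurs only in $A_j$, $R_j$ and $G_j$;
- $x(i)$ occurs only in $H_i$;
- the state of the relay $(j,i)$ occurs only in $G_j$ and $H_i$.

**The rule.** Let $\Pi_p$ be the orthogonal projection onto the span of the gradients of the potentials with respect to $x(p)$. By the list above, $\operatorname{tr}\Pi_p\le3$. Put $P_p=\mathrm{Id}-\Pi_p$ and $w(p)=P_p\xi$, where the uniform vector $\xi\in\{\pm1\}^N$ is common to all nodes. Then $D\Phi=0$ for every potential $\Phi$.

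**The drift.** Suppose that the second spatial derivatives of $\hat g$ at time $t$ are bounded in absolute value by $\mu$. For any nodes $p,p'$, possibly equal,
$$\mathbb E\,w_k(p)w_k(p')-1=-(\Pi_p)_{kk}-(\Pi_{p'})_{kk}+(\Pi_p\Pi_{p'})_{kk}.$$
For $p=p'$ this equals $-(\Pi_p)_{kk}$. In general, Cauchy–Schwarz bounds its absolute value by $\frac32\big((\Pi_p)_{kk}+(\Pi_{p'})_{kk}\big)$. By (2), the drift would vanish if all these covariances were 1. Therefore
$$\sum_k\big|\mathcal L\,\hat g(t,x_k(p),x_k(p'))\big|\le2\mu\,(\operatorname{tr}\Pi_p+\operatorname{tr}\Pi_{p'})\le12\mu. \tag{3}$$

We now bound $\mu$, dropping the index $j$. We have $0\le h'\le1/\delta\le\sqrt N$ and $\int h'=2$. Hence, for every $\alpha$,
$$\mathbb E_\gamma h'(\alpha+\gamma\sqrt{1-t})\le\min\{\sqrt N,(1-t)^{-1/2}\}\le\kappa(t):=\sqrt{\frac2{1-t+1/N}}. \tag{4}$$
The function $\kappa$ is increasing, and $\int_0^1\kappa\le3$. Direct differentiation gives
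$$|h''|\le\frac{2h'}\delta,\qquad|\rho''|\le\frac{6h'}\delta,\qquad|\partial_\alpha^2g|\le\frac{10h'(\alpha)}\delta,\qquad|\partial_\alpha\partial_{\alpha'}g|\le\frac{2h'(\alpha)}\delta,$$
and symmetrically for $\partial_{\alpha'}^2g$. Combining these bounds with (3) and (4) gives
$$|\mathcal LA_j|,\ |\mathcal LR_j|\le72\kappa/\delta_j,\qquad\mathcal LF_{e,p}\le120\kappa,\qquad\mathcal LG_j\le120\kappa W_j. \tag{5}$$

**The variance.** By Cauchy–Schwarz and (4),
$$(\partial_\alpha\hat g)^2\le4\hat g\cdot\mathbb E_\gamma h'(\alpha+\gamma\sqrt{1-t})^2\le4\kappa\hat g/\delta.$$
So the gradient of $F_{e,p}$ with respect to either of its two states has squared norm at most $4\kappa F_{e,p}$. Each node's move has covariance at most the identity. Thus $\mathbb E(DF_{e,p})^2\le16\kappa F_{e,p}$, and Lemma 7 applies to $H_i$ with $K=120\kappa$.

**Smoothness.** We have $|w_k(p)|\le\sqrt N$, $\delta_j^{-1}\le\sqrt N$ and $\sum_ic_{ji}\le N$. By (2), the first three derivatives of $A_j$, $R_j$, $F_{e,p}$ and $G_j$ along $\sigma\mapsto(t+\sigma^2,x+\sigma w)$ are bounded by a polynomial in $N$. The corresponding derivatives of $H_i$ are polynomials in $\beta\le\sqrt{1+\log m}$ and in weighted averages of products of derivatives of $\sqrt{1+F_{e,i}}$. So condition 3 of Lemma 6 holds with $B=\operatorname{poly}(N,\log m)$.

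**The final state.** At $(0,0)$ we have $A_j=0$, since $h_j$ is odd, and $G_j=0$. Since $\rho_j=\delta_jh_j'$, the first inequality in (4) gives $R_j(0,0)\le N\delta_j$. Lemmas 6 and 7, together with (5), give a state at time 1 with
$$|A_j|\le\frac C{\delta_j},\qquad R_j\le N\delta_j+\frac C{\delta_j},\qquad G_j\le CW_j,\qquad F_{(j,i),i}\le C(1+\log\Delta_i).$$
Note that $N\delta_j=W_j/\delta_j=\sqrt{NW_j}\ge1/\delta_j$. Hence $|A_j|+R_j\le C\sqrt{NW_j}$.

At time 1 we have $F_{e,p}=\delta_j\|h_j(x(p))-h_j(x(e))\|^2$, with $h_j$ applied coordinatewise. The triangle inequality through each relay gives
$$\sum_ic_{ji}\|h_j(x(i))-h_j(x(j))\|^2\le\frac2{\delta_j}\Big(G_j+\sum_ic_{ji}F_{(j,i),i}\Big)\le C\sqrt{NW_j}. \tag{6}$$

**Rounding.** Let $\chi(p)=\operatorname{sign}x(p)$, with $\operatorname{sign}0=1$, and let $E_j=\{k:|h_j(x_k(j))|<1/2\}$. Then $|E_j|\le4R_j/3$. Since $1-|h_j|\le\rho_j$, we also have $|\langle a_j,\chi(j)\rangle|\le|A_j|+R_j$.

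If $k\notin E_j$ and $\chi_k(i)\ne\chi_k(j)$, then $|h_j(x_k(i))-h_j(x_k(j))|\ge1/2$. So the last sum in the lemma is at most four times the left side of (6). ∎

*Proof of Theorem 1.* Discard constant tests. The range of $f_j$ has length at most $s_j=\sum_ic_{ji}$. If $s_j<1$, replace $f_j$ by $f_j/s_j$, whose range has length at most 1. The bound for the new test gives error at most $C\sqrt{s_jW_j/d}$ for the old one. We may therefore assume that every $W_j\ge1$.

Consider one halving in Algorithm 1, with the signs of Lemma 8, and call the spliced points $z^k$. Fix $j$, and let $\tilde z^k=z^{k,\chi_k(j)}$. Then
$$\sum_kf_j(\tilde z^k)=\tfrac12\sum_k\big(f_j(z^{k,+})+f_j(z^{k,-})\big)+\tfrac12\langle a_j,\chi(j)\rangle.$$
Changing one coordinate at a time gives
$$|f_j(z^k)-f_j(\tilde z^k)|\le\min\Big\{1,\ \sum_ic_{ji}\mathbf 1[\chi_k(i)\ne\chi_k(j)]\Big\}.$$
Use the first bound for $k\in E_j$ and the second for the other $k$. By Lemma 8, the empirical mean of $f_j$ changes by at most $C\sqrt{W_j/N}$.

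By Hoeffding's inequality, an initial sample of size $\Theta(d\log m)$ has error at most $d^{-1/2}$ on all tests with probability at least $0.95$. The halvings use $N=d,2d,4d,\dots$, so their errors sum to $O(\sqrt{W_j/d})$. This proves the theorem.

For the running time, choose $\eta$ so that the failure probabilities of all the halvings total at most $0.05$. Each walk then has $T=\operatorname{poly}(d,\log m)$ steps, and each step costs $O(N)$ operations per node. ∎

## Appendix B: Euclidean Embeddings

*Proof of Theorem 2.* For $d\le4$, take every $z_v=0$. Now let $d\ge5$. Keep a state $x(v)\in\mathbb R^d$ for each vertex, and two states $x(e,u),x(e,v)\in\mathbb R^d$ for each edge $e=uv$.

**The potentials.** Let $F_{e,v}=\|x(v)-x(e,v)\|^2$. Let $H_v$ be the soft maximum of these functions over $e\ni v$, with $\Delta=\deg v$. For $p,p'\in e$, possibly equal, let
$$Q_{e,p,p'}=\langle x(e,p),x(e,p')\rangle-(d-4)\,t\,\langle y_p,y_{p'}\rangle.$$
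The potentials are the $H_v$ and the $\pm Q_{e,p,p'}$.

**The rule.** Let $P_v$ project onto the orthogonal complement of $\nabla_{x(v)}H_v$. For $e=uv$, let $P_e$ project onto a subspace of dimension exactly $d-4$ that is orthogonal to $x(u)$, $x(v)$, $x(e,u)$ and $x(e,v)$. Draw one uniform matrix $\Xi\in\{\pm1\}^{d\times L}$, and put
$$w(v)=P_v\Xi y_v,\qquad w(e,v)=P_e\Xi y_v.$$
Then $DQ_{e,p,p'}=0$. Also $DH_v=0$, because the gradient of $H_v$ with respect to $x(e,v)$ is parallel to $x(v)-x(e,v)$.

**The drift and variance.** Since $\mathbb E(\Xi y)(\Xi y')^T=\langle y,y'\rangle\,\mathrm{Id}$, we have
$$\mathcal LQ_{e,p,p'}=0,\qquad\mathcal LF_{e,v}=\|y_v\|^2\|P_v-P_e\|_F^2\le5,\qquad\mathbb E(DF_{e,v})^2\le4F_{e,v}.$$
The second bound holds because the two projections have coranks at most 1 and 4. The third holds because $DF_{e,v}=2\langle x(v)-x(e,v),w(v)\rangle$.

The moves are bounded, the functions $Q$ are quadratic in $x$ and linear in $t$, and $\sqrt{1+\|\cdot\|^2}$ has bounded derivatives of orders one to three. So condition 3 of Lemma 6 holds.

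**The final state.** Lemmas 6 and 7, with $K=5$, give a state at time 1 with $|Q_{e,p,p'}|\le1$ and $F_{e,v}\le64(1+\log\deg v)$. Divide all states by $\sqrt{d-4}$, and call the results $z_v$ and $z_{e,v}$. Then
$$\|z_v-z_{e,v}\|\le8\sqrt{\frac{1+\log\deg v}{d-4}}.$$
The Gram matrices of $(z_{e,u},z_{e,v})$ and $(y_u,y_v)$ differ entrywise by at most $1/(d-4)$. The corresponding norms and distances therefore differ by at most $2/\sqrt{d-4}$. The triangle inequality and $d-4\ge d/5$ finish the proof. ∎

## Appendix C: Lower Bound

We use two known facts.

- There is $\theta>0$ such that, for every large even $n$, some 3-regular graph on $n$ vertices has at least $\theta|S|$ edges leaving every set $S$ with $|S|\le n/2$ [18].
- If $S_1,\dots,S_l$ are independent sums of $d$ uniform signs, then $\mathbb E\max_i|S_i|\ge c\min\{d,\sqrt{d\log2l}\}$. This follows from the lower tail estimates for Rademacher sums in [19].

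*Proof of Theorem 5.* Put $q=2d$ and $l=\Delta-3$. Take such a graph with $n$ a multiple of $2^{ql}$. Let all the variables $X_v$ equal one uniform element of $[q]$.

Each edge has the test $\mathbf 1[X_u\ne X_v]$, whose mean is zero. Each vertex has an $l$-tuple of unary tests $[q]\to\{0,1\}$, and every possible tuple occurs at the same number of vertices.

For part 2, assignments in the support are constant. Any $d$ of them take their values in a set $U$ of size $d$. Some vertex has the test $\mathbf 1_U$, with empirical mean 1 and true mean $1/2$.

For part 1, suppose that $z^1,\dots,z^d$ have error at most $\varepsilon$ on every test. Let $\omega_k$ be the most frequent value in $z^k$. Every other value occupies at most half of the vertices, so expansion gives
$$\#\{v:z_v^k\ne\omega_k\}\le\frac2\theta\,\#\{\text{edges }uv:z_u^k\ne z_v^k\}.$$
There are $3n/2$ edges, and each is cut by at most $\varepsilon d$ assignments. Hence $z_v^k\ne\omega_k$ for at most a fraction $3\varepsilon/\theta$ of the pairs $(v,k)$.

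Let $\nu$ be the empirical distribution of the $\omega_k$, and put $b_\omega=\nu_\omega-1/q$. Replace $z_v^k$ by $\omega_k$ in the unary tests, and average the largest error at $v$ over all vertices. Since $\sum_\omega b_\omega=0$, this gives
$$\Big(1+\frac3\theta\Big)\varepsilon\ge\frac12\Psi(b),\qquad\Psi(b):=\mathbb E\max_{i\le l}\Big|\sum_\omega b_\omega\xi_{i\omega}\Big|,$$
where the $\xi_{i\omega}$ are independent uniform signs.

Choose a set $U$ of size $d$ that contains the support of $\nu$. Then $\sum_{\omega\in U}b_\omega=1/2$. The function $\Psi$ is convex, and is invariant under permutations and sign changes of the coordinates. Averaging over sign changes outside $U$ and permutations inside $U$ gives
$$\Psi(b)\ge\Psi\Big(\frac{\mathbf 1_U}{2d}\Big)=\frac1{2d}\,\mathbb E\max_{i\le l}|S_i|\ge c\min\Big\{1,\sqrt{\frac{\log\Delta}d}\Big\}.\qquad∎$$
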